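# The Identification Floor of Binomial Empirical Bayes with Finitely Many Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes learns from many similar units how to estimate the parameter of each. Robbins observed in 1956 that with binomial data it cannot reach the Bayes oracle: $m$ trials per unit reveal $m$ moments of the prior, while the Bayes rule uses $m+1$. The minimax regret therefore has a positive floor that no number of units removes. We determine this floor. It is asymptotic to $K\sqrt{2/(\pi m)}\,\Lambda^{-m}$, where $\Lambda=2e^{2\mathsf C/\pi}=3.583\ldots$, $\mathsf C$ is Catalan's constant, and $K$ is given by a variational formula. A maximum-entropy rule attains it. We then allow the unit being estimated to have $n\ge m$ trials and find the exact exponent of the floor for all $n=o(m^2/\log m)$. When also $n/m\to\infty$, the floor is $\exp\{-(\frac{2\pi}{\pi+4}+o(1))\,m^2/n\}$. The same exponent governs the largest squared Hellinger distance between binomial mixtures whose priors share $m$ moments.

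## 1 Introduction

Consider an evaluator who runs a language model $m$ times on each of $N$ questions and records the number of correct answers. The success probability varies across questions according to an unknown prior. For a new question with $k$ successes in $n$ runs, the evaluator wants the posterior mean, which is also the probability that the next run succeeds. Three obstacles arise. First, even when $n=m$ and $N$ is infinite, the data do not determine this quantity [1]. Second, the new question may have been run more often than the reference questions, and each extra run involves another unidentified moment. Third, the posterior mean is a ratio, so a small ambiguity in its numerator is magnified at counts that the prior makes rare.

The third obstacle makes the size of the loss hard to find. For $n=m$, polynomial approximation bounds the regret by $2^{-m}$, while the arcsine prior gives only about $4^{-m}$. Neither rate is correct. We close the gap with two tools. First, we bound the ambiguity by the entropy of a prior that has the same moments. Second, we prove a mirror identity that evaluates this bound for all counts at once. Together they give the exact asymptotics for $n=m$ and the exact exponent for $n>m$.

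Section 2 reviews related work, and Section 3 sets up the problem. Section 4 presents two decision rules and the main theorems. Section 5 treats finite samples and the choice of $m$, and Section 6 evaluates the exponent. Complete proofs are in the appendix.

## 2 Preliminary Definitions and Related Works

**Regret** is the excess mean squared error of an estimator over the Bayes rule of the true prior. For Poisson and Gaussian data with bounded priors, the minimax regret tends to zero with $N$ at rates that are now known [2, 3].

**The identification floor** is the limit of the minimax regret as $N\to\infty$. Earlier work on the binomial case follows three lines. First, Skibinsky [4] studied minimax estimation when $m$ moments of the prior are known, and Joshi [5] proved Robbins's conjecture that the ratio of the Bayes risk to the minimax risk tends to one. Second, Sivaganesan and Berger [6] studied the range of posterior means compatible with given moments, and Ignatiadis and Wager [7] built confidence intervals that allow for this range. Third, and closest to us, Li and Yang [8] showed that the floor binds at every sample size and is exponentially small. We know of no earlier determination of its exact asymptotics, or of its exponent for $n>m$. Chen and Lei [9] meet a related obstruction in unbiased risk estimation, where it leaves a remainder with a factor $2^{-m}$.

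**Moment matching** bounds the distance between two mixtures through polynomial approximation [10]. We use instead the classical theory of the truncated moment problem: the range of the next moment [11], Szegő's extremal problem [12], and Burg's maximum-entropy extension [13]. Lemma 1 and Step 1 of Appendix C belong to that theory, and we include their proofs for completeness. Our contribution is the optimization over all priors.

**On the scope of "identification":** the prior itself can be recovered only to Wasserstein error of order $1/m$ [14, 15]. Our target is the Bayes rule, which is determined far more accurately.

## 3 Problem Setup and Methods

Let $G$ be an arbitrary probability measure on $[0,1]$ and let $1\le m\le n$. Units are generated independently by the hierarchy
$$G\;\longrightarrow\;p\;\xrightarrow{\ \mathrm{Binomial}\ }\;k .$$
Write $B_{n,k}(p)=\binom nk p^k(1-p)^{n-k}$ and $f^n_G(k)=\int B_{n,k}\,dG$.

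**Reference layer.** We observe $N$ counts drawn from $f^m_G$.

**Target layer.** A new unit has a count $k$ drawn from $f_G^n$. Its Bayes rule is $\delta_G(k)=\int pB_{n,k}\,dG/f_G^n(k)$, with any value in $[0,1]$ when the denominator vanishes. A rule $\delta\in[0,1]^{n+1}$ has regret
$$\mathrm{Reg}(\delta,G)=\sum_{k=0}^n f^n_G(k)\,\big(\delta(k)-\delta_G(k)\big)^2 .$$
The minimax regret and the floor are
$$R_N(m,n)=\inf_{\hat\delta}\sup_G\mathbb E\,\mathrm{Reg}(\hat\delta,G),\qquad \rho(m,n)=\lim_{N\to\infty}R_N(m,n),$$
where $\hat\delta$ depends on the reference counts.

The **fiber** $[G]$ is the set of priors with the same count law $f^m_G$, or equivalently the same first $m$ moments.

**Proposition 1 (The floor as a radius).**
$$\rho(m,n)=\sup_G\ \min_\delta\ \max_{G'\in[G]}\mathrm{Reg}(\delta,G').\tag{1}$$

We call a minimizing $\delta$ a *center* of the fiber.

### 3.1 The matched case

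When $n=m$, only one moment is missing. The Bayes rules of a fiber then form a line segment, whose length is governed by an entropy. Let $\omega(dp)=dp/(\pi\sqrt{p(1-p)})$ be the arcsine law.

**Proposition 2 (Entropy formula).** For every $m\ge1$,
$$\rho(m,m)=\frac1{4\cdot16^{m}}\ \sup_V\ \exp\Big(2\int\log V\,d\omega\Big)\sum_{k=0}^m\frac{\binom mk^2}{\int B_{m,k}V\,d\omega},\tag{2}$$
where $V$ ranges over probability densities with respect to $\omega$. If a fiber has more than one element, its center is the Bayes rule of the member $V\omega$ that maximizes $\int\log V\,d\omega$.

The asymptotics of (2) involve two constants. Put
$$q=4p(1-p),\qquad T=\log\frac p{1-p},\qquad I=\{q\ge\tfrac12\}.$$
Then $\omega(I)=1/2$. Write $\mathbb E_I$ for expectation under $\omega$ conditioned on $I$, and define
$$\Lambda=2e^{2\mathsf C/\pi},\qquad K=\sup_U\ \sum_{r\in\mathbb Z}\frac{\exp(\mathbb E_I\log U)}{\mathbb E_I[Ue^{rT}]}.\tag{3}$$
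Here $\mathsf C=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$, and $U$ ranges over positive functions on $I$ with $U$ and $\log U$ integrable.

### 3.2 The extrapolation case

When $n>m$, many moments are missing. We control them together through
$$\mathcal H(m,n)=\sup_G\ \max_{G'\in[G]}H^2\big(f_G^{n+1},f_{G'}^{n+1}\big),\qquad H^2(f,f')=\sum_k\big(\sqrt{f(k)}-\sqrt{f'(k)}\big)^2 .$$
The exponent is a function $E$ on $[0,1]$, defined parametrically by
$$\alpha=\frac\beta2+\frac2\pi\arctan\beta,\qquad E(\alpha)=\int_0^\beta\Big(1+\frac4{\pi(1+u^2)}\Big)\operatorname{artanh}u\,du,\qquad 0\le\beta\le1.\tag{4}$$
We write $\beta(\alpha)$ for the solution of the first equation. The function $E$ is convex, $E(1)=\log\Lambda$, and $E(\alpha)\sim\frac{2\pi}{\pi+4}\alpha^2$ as $\alpha\to0$ (Appendix A.3).

## 4 Decision Rules and Regret Control

We use two rules. Rule 1 attains the optimal exponent, and Rule 2 attains the floor itself as $N\to\infty$.

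**Rule 1: Minimum Distance.** **(1)** Choose any prior $\hat G$ that minimizes the Euclidean distance from $f^m_{\hat G}$ to the empirical law of the reference counts. **(2)** Use $\delta_{\hat G}$.

**Rule 2: Fiber Center.** **(1)** Form $\tilde G=(\hat G+N^{-1/4}dp)/(1+N^{-1/4})$. **(2)** Use a center of $[\tilde G]$. For $n=m$ this is the maximum-entropy rule of Proposition 2.

**Theorem 1 (The floor in the matched case).** The constant $K$ is finite, and for every $m\ge1$,
$$\rho(m,m)\le K\binom m{\lfloor m/2\rfloor}2^{-m}\Lambda^{-m}.$$
The ratio of the two sides tends to one. Hence
$$\rho(m,m)=(K+o(1))\sqrt{\frac2{\pi m}}\ \big(2e^{2\mathsf C/\pi}\big)^{-m}.$$

**Theorem 2 (The floor in the extrapolation case).** For all $1\le m\le n$,
$$\rho(m,n)\le\mathcal H(m,n)\le400\,(n/m)^2\,e^{-nE(m/n)}.\tag{5}$$
If $m\to\infty$ and $m\le n=o(m^2/\log m)$, then both $\log\rho(m,n)$ and $\log\mathcal H(m,n)$ equal $-(1+o(1))\,nE(m/n)$.

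Theorem 2 can also be read as a result on length generalization. A learner trained on the first $m$ outcomes of infinite exchangeable binary sequences must predict outcome $n+1$ of a new sequence. With unlimited training data, its minimax excess squared loss is $\rho(m,n)$.

*Proof walkthrough (full proofs in Appendices C and D).* Formula (2) contains a trade-off. Removing prior mass near $p=1/2$ makes the central counts rare, which magnifies the ambiguity. It also lowers the entropy, which shrinks the ambiguity. The entropy factor is squared and the count probability is not, so the two effects balance when the depleted region has arcsine measure one half. Jensen's inequality on each half gives the upper bound, and Catalan's constant comes from the mean of $\log q$ over $I$.

For $n>m$, we write the ambiguity as a contour integral. At each point of the contour, harmonic measure takes the place of the arcsine law. This measure is symmetric under a reflection of the log-odds, and the symmetry yields the same exponential factor for every count and every point of the contour. The lower bound uses two mirror-image priors with a depleted center.

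## 5 Finite Samples and Trial Allocation

### 5.1 Reaching the floor

**Proposition 3 (Finite-sample regret of Rule 1).** For every prior $G$ and every $N$,
$$\mathbb E\,\mathrm{Reg}(\delta_{\hat G},G)\le2\mathcal H(m,n)+6\cdot2^m\sqrt{(2m+1)/N}.$$

Convexity gives $nE(m/n)\le m\log\Lambda<m\log4$. In the asymptotic range of Theorem 2, Rule 1 therefore attains the optimal exponent whenever $N\ge64^m$.

### 5.2 From the floor to a trial budget

Fibers shrink as $m$ grows, so $\rho(m,n)$ is nonincreasing in $m$. Applying Theorem 2 at constant multiples of $\sqrt{n\log(1/\varepsilon)}$ gives the following.

**Corollary 1.** Let $n\to\infty$ with $\log n\ll\log(1/\varepsilon)\ll n$. The least $m$ with $\rho(m,n)\le\varepsilon$ is
$$(1+o(1))\sqrt{\Big(\frac12+\frac2\pi\Big)\,n\log\frac1\varepsilon}.$$

## 6 Evaluations

The table evaluates (4), with rounded entries. At a fixed ratio $n/m=1/\alpha$, the floor is $b^{-m+o(m)}$ with base $b=e^{E(\alpha)/\alpha}$.

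| $\beta$ | $n/m$ | $E(\alpha)/\alpha^2$ | base $b$ |
|---|---|---|---|
| 1 | 1 | 1.276 | 3.583 |
| 0.8 | 1.205 | 1.055 | 2.399 |
| 0.5 | 1.834 | 0.939 | 1.669 |
| 0.2 | 4.431 | 0.889 | 1.222 |
| $\to0$ | $\to\infty$ | $\to0.880$ | $\to1$ |

The third column varies little, so $m^2/n$ describes the exponent across the whole range. For the constant of Theorem 1, the choice $U=1$ and the terms $|r|\le5$ in (3) give $K>2.9$.

## 7 Conclusions and Limitations

We determined how much regret non-identifiability forces in binomial empirical Bayes. In Robbins's setting the answer is exact up to a factor $1+o(1)$. For a target unit with more trials, the exponent follows the explicit curve (4). In both cases, the nearly least favorable priors make the central counts exponentially rare.

**Limitations.** (1) We have no closed form for $K$. (2) For $n>m$ we determine the exponent but not the prefactor, and the matching lower bound requires $n=o(m^2/\log m)$. (3) The sample size $64^m$ is sufficient, and we do not claim that its base is optimal. (4) The proofs use one complex variable and do not cover multinomial data.

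## 8 Societal Impact

This work is theoretical. It may help in judging how much repeated evaluation a calibration claim requires.

---

## Appendix A: Facts Used Throughout

Write $\xi=e^{i\varphi}$ and $p=\sin^2(\varphi/2)$, so that
$$p=-\frac{(1-\xi)^2}{4\xi},\qquad 1-p=\frac{(1+\xi)^2}{4\xi},\qquad 1-2p=\frac{\xi+\xi^{-1}}2.\tag{6}$$
Each prior lifts to a unique conjugation-invariant measure $\mu$ on the unit circle. Two priors lie in the same fiber exactly when their lifts share the Fourier coefficients $\hat\mu(j)=\int\xi^{-j}d\mu$ for $|j|\le m$. Any positive measure on the circle with these coefficients projects to a prior in that fiber.

For $|w|<1$, let $\sigma_w$ be harmonic measure on the circle as seen from $w$. Thus $\sigma_0$ is uniform and projects to $\omega$. An outer function $h$ satisfies $\log|h(w)|=\int\log|h|\,d\sigma_w$. Polynomials without zeros in the open disc are outer.

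Call a fiber *nontrivial* if it contains two distinct priors. Their difference annihilates all polynomials of degree at most $m$, so their average has at least $m+2$ support points.

### A.1 An extremal prior in each fiber

**Lemma 1.** Let $\mu$ be the lift of a prior in a nontrivial fiber, and let $|w|<1$. Let $P$ minimize $\int|P|^2d\mu$ among polynomials of degree at most $m$ with $P(w)=1$, and let $\lambda_w$ be the minimum. Then $P$ has no zeros in the closed disc. With $V_w=\lambda_w/|P|^2$, the measure $V_w\sigma_w$ has the same Fourier coefficients as $\mu$ for $|j|\le m$, and
$$\int\log V_w\,d\sigma_w=\log\lambda_w .$$

*Proof.* The minimization depends only on the fiber, so we may assume that $\mu$ has at least $m+2$ support points. Then $\lambda_w>0$ and $P$ is unique. Optimality gives
$$\int R\bar P\,d\mu=\lambda_wR(w)\qquad\text{whenever }\deg R\le m.\tag{7}$$

Suppose $P=(\xi-a)P_1$ with $|a|\le1$. Note that $a\ne w$. Taking $R=(\xi-w)P_1$ in (7) and conjugating gives
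$$\int\frac{\xi-a}{\xi-w}\,|\xi-w|^2|P_1|^2\,d\mu=0.$$
The map $(\xi-a)/(\xi-w)$ sends $\{|\xi|>1\}\cup\{\infty\}$ onto an open disc that does not contain $0$, and it sends the unit circle onto the boundary of that disc. The measure $|\xi-w|^2|P_1|^2\mu$ has at least two support points, so the barycenter of its image lies in the open disc. This is a contradiction.

Hence $R/P$ is analytic on the closed disc, and
$$\int R\bar PV_w\,d\sigma_w=\lambda_w\int(R/P)\,d\sigma_w=\lambda_wR(w).$$
By (7), $V_w\sigma_w-\mu$ annihilates every $R\bar P$ and every $\bar RP$.

The polynomial $P^*(\xi)=\xi^m\overline{P(1/\bar\xi)}$ has degree $m$ and all its zeros in the open disc, so it is coprime to $P$. Every polynomial of degree at most $2m$ is therefore $R_1P^*+R_2P$ with $\deg R_i\le m$. Dividing by $\xi^m$ shows that the functions $R\bar P$ and $\bar RP$ span the trigonometric polynomials of degree at most $m$. The last claim holds because $P$ is outer and $P(w)=1$. ∎

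### A.2 The mirror identity

**Lemma 2.** Let $\xi\sim\sigma_w$ and $\beta=(1-|w|^2)/(1+|w|^2)$. There are a number $p_w\in(0,1)$ and a standard Cauchy variable $Z=Z(\xi)$ such that, for all $0\le k\le\ell$,
$$\mathbb E\big[\log B_{\ell,k}(p)\,\big|\,|Z|\big]=\log B_{\ell,k}(p_w)-\frac\ell2\log(1+\beta^2Z^2).\tag{8}$$
If $\operatorname{Re}w=0$, then $p_w=1/2$ and $q=1/(1+\beta^2Z^2)$.

*Proof.* Put $X=\tan(\varphi/2)$, so that $p=X^2/(1+X^2)$. By conformal invariance, $X$ has the harmonic measure of the upper half-plane at $z_0=i(1-w)/(1+w)$. That is, $X$ is Cauchy with location $\operatorname{Re}z_0$ and scale $s=\operatorname{Im}z_0$. Let $t=|z_0|$. Direct calculation gives $2s/(1+t^2)=\beta$. Define
$$p_w=\frac{t^2}{1+t^2},\qquad X'=\frac{t^2}X,\qquad Z=\frac{X-X'}{2s}.$$

If a real rational function $h$ maps the upper half-plane into itself, then $h(X)$ has the harmonic measure at $h(z_0)$ [16]. Indeed, the Poisson formula gives $\mathbb Ee^{iuh(X)}=e^{iuh(z_0)}$ for $u>0$. Taking $h(z)=z-t^2/z$, for which $h(z_0)=2is$, shows that $Z$ is standard Cauchy. Taking $h(z)=-t^2/z$, for which $h(z_0)=-\bar z_0$, shows that $X'$ has the law of $X$.

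The involution $X\mapsto X'$ preserves $|Z|$. The conditional mean in (8) is therefore the average of the values of $\log B_{\ell,k}$ at $X$ and at $X'$, provided that this average depends only on $|Z|$. Now $B_{\ell,k}(p)=\binom\ell kX^{2k}/(1+X^2)^\ell$, and
$$XX'=t^2,\qquad(1+X^2)(1+X'^2)=(1+t^2)^2(1+\beta^2Z^2).$$
So the average equals the right side of (8). If $\operatorname{Re}w=0$, then $t=1$, and the last identity reads $4/q=4(1+\beta^2Z^2)$. ∎

### A.3 The exponent

For a standard Cauchy variable $Z$, define
$$J(\beta)=\mathbb E\big[\tfrac12\log(1+\beta^2Z^2)\,\big|\,|Z|>1\big].$$
Partial fractions give, for $0<\beta<1$ and $c>0$,
$$\mathbb E\Big[\frac{\beta Z^2}{1+\beta^2Z^2};\ |Z|>c\Big]=\frac2\pi\cdot\frac{\operatorname{arccot}(\beta c)-\beta\operatorname{arccot}c}{1-\beta^2}.\tag{9}$$
With $c=1$ and $\alpha,\beta$ related by (4), this yields $J'(\beta)=2(1-\alpha)/(1-\beta^2)$. It follows that
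$$E(\alpha)=J(\beta)-2(1-\alpha)\operatorname{artanh}\beta,\tag{10}$$
because both sides vanish at $\beta=0$ and have the same derivative in $\beta$. Letting $\beta\to1$ and using a standard integral,
$$E(1)=J(1)=-\frac4\pi\int_0^{\pi/4}\log\sin\theta\,d\theta=\log2+\frac{2\mathsf C}\pi=\log\Lambda .$$

From (4), $E'(\alpha)=2\operatorname{artanh}\beta$, so $E$ is convex. Also $\alpha\le\frac54\beta$ and $E(\alpha)\ge\beta^2/2$. As $\beta\to0$, we have $\alpha\sim(\frac12+\frac2\pi)\beta$ and $E(\alpha)\sim(\frac12+\frac2\pi)\beta^2$. Thus $E(\alpha)/\alpha^2$ extends to a positive continuous function on $[0,1]$, with value $2\pi/(\pi+4)$ at zero.

## Appendix B: Proofs for the Decision Rules

**Step 1: Correcting the estimated moments.** Let $\zeta=\|f^m_{\hat G}-f_G^m\|_2$. Rule 1 projects the empirical law onto a convex set that contains $f^m_G$, so $\mathbb E\zeta^2\le1/N$.

The Gram matrix of $B_{m,0},\dots,B_{m,m}$ in $L^2[0,1]$ has eigenvalues $(m!)^2/((m-j)!\,(m+j+1)!)$ for $0\le j\le m$ [17]. The least is at least $4^{-m}/(2m+1)$. Hence there is a polynomial $g$ of degree at most $m$ such that $\hat G+g\,dp$ and $G$ have the same moments up to order $m$, and
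$$\int g\,dp=0,\qquad\|g\|_{L^2}\le2^m\sqrt{2m+1}\,\zeta.\tag{11}$$

**Step 2: Proof of Proposition 1.** The reference data have the same law throughout a fiber. By convexity, replacing $\hat\delta$ by its mean does not increase its expected regret at any member. So $R_N$ is at least the right side of (1) for every $N$.

For the converse, use Rule 2 and put $\epsilon=N^{-1/4}$. By (11) and the equivalence of norms on polynomials of degree at most $m$, the event $\|g\|_\infty\le\epsilon$ has probability tending to one, uniformly in $G$. On this event
$$G'=\frac{G+(\epsilon-g)\,dp}{1+\epsilon}$$
is a prior in $[\tilde G]$, within total variation $\epsilon$ of $G$. The regret of Rule 2 at $G'$ is at most the right side of (1).

Finally, $\mathrm{Reg}(\delta,G)$ is jointly continuous when priors carry the weak topology. This includes points where $f_G^n(k)=0$, because the $k$th term is at most $f_G^n(k)$. Its domain is compact, so it is uniformly continuous. The regrets at $G$ and $G'$ therefore differ by $o(1)$, uniformly in $G$. ∎

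**Step 3: Regret is at most squared Hellinger distance.** We claim that for any two priors,
$$\mathrm{Reg}(\delta_{G'},G)\le H^2(f_G^{n+1},f_{G'}^{n+1}).\tag{12}$$
Write $\delta_G(k)=\sin^2\theta_k$ with $\theta_k\in[0,\pi/2]$, and set
$$v_k=\sqrt{f_G^n(k)}\,(\sin\theta_k,\cos\theta_k)=\Big(\sqrt{\tfrac{k+1}{n+1}f_G^{n+1}(k+1)},\ \sqrt{\tfrac{n+1-k}{n+1}f_G^{n+1}(k)}\Big).$$
Define $\theta'_k$ and $v_k'$ likewise from $G'$. Then $\sum_k\|v_k-v_k'\|^2$ is the right side of (12). Comparing with the distance from $v_k$ to the line of angle $\theta_k'$,
$$\|v_k-v'_k\|^2\ge f_G^n(k)\sin^2(\theta_k-\theta'_k)\ge f_G^n(k)\,(\sin^2\theta_k-\sin^2\theta_k')^2 .$$
This proves (12). With Proposition 1 it gives $\rho(m,n)\le\mathcal H(m,n)$.

**Step 4: Proof of Proposition 3.** Let $e=\|g\|_{L^1}/2$. The positive measures $\hat G+g_+dp$ and $G+g_-dp$ have mass $1+e$ and the same first $m$ moments. Adding mass $e$ moves a count law by at most $\sqrt e$ in Hellinger distance. Therefore
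$$H(f_G^{n+1},f_{\hat G}^{n+1})\le2\sqrt e+\sqrt{(1+e)\mathcal H(m,n)} .$$
Since $\mathcal H\le2$, the square of the right side is at most $12e+2\mathcal H$. Now apply (11) and (12) and take expectations. ∎

## Appendix C: The Matched Case

**Step 1: Proof of Proposition 2.** Trivial fibers contribute zero to (1). Fix a nontrivial fiber, with count law $f>0$. The polynomial $pB_{m,k}$ has leading term $(-1)^{m-k}\binom mkp^{m+1}$, and the integral of its other terms is constant on the fiber. The Bayes rules therefore form a segment, parametrized by the $(m+1)$th moment. If that moment ranges over an interval of length $\Delta$, then the center is the midpoint, and its worst regret is
$$\frac{\Delta^2}4\sum_k\binom mk^2\Big/f(k).\tag{13}$$

Apply Lemma 1 with $w=0$. By uniqueness $P$ has real coefficients, so $V_0$ is a function of $p$. If $\nu$ is the difference of two lifts from the fiber, then
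$$|\hat\nu(m+1)|=\Big|\int\xi^{-m-1}P^2\,d\nu\Big|\le2\lambda_0 .$$

To see that this is sharp, let $\Theta=\xi P^*/P$, which has modulus one on the circle. For $-1<s<1$, consider the nonnegative function
$$V_0\operatorname{Re}\frac{1+s\Theta}{1-s\Theta}=V_0+2\operatorname{Re}\sum_{j\ge1}s^j\lambda_0\,\xi^{m+j}\frac{(P^*)^{j-1}}{P^{j+1}} .$$
Its Fourier coefficients agree with those of $V_0$ up to order $m$, and the coefficient of order $m+1$ is shifted by $s\lambda_0$. By (6), $\Delta=4^{-m}\lambda_0$, and $V_0\omega$ gives the midpoint.

Any member $V\omega$ of the fiber satisfies $\lambda_0=\int|P|^2V\,d\sigma_0\ge\exp\int\log V\,d\omega$ by Jensen's inequality, with equality exactly for $V=V_0$. Substituting in (13) and taking the supremum over fibers proves (2). ∎

**Step 2: $K$ is finite.** Fix $U$ and let $x_r$ be the $r$th term in (3). Let $\tau=\mathbb E_I|T|>0$, and let $I_\pm$ be the halves of $I$ on which $\pm T>0$. Jensen's inequality gives
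$$\mathbb E_I[Ue^{rT}]\ge\tfrac12\exp\big(\mathbb E_{I_\pm}\log U\pm r\tau\big).$$
Using one sign for $r$ and the other for $s$, we obtain $x_rx_s\le4e^{-\tau|r-s|}$. The same display shows that $x_r\to0$ as $|r|\to\infty$, so we may choose $s$ to maximize $x_s$. Then $x_r\le2e^{-\tau|r-s|/2}$, whose sum over $r$ does not depend on $U$.

**Step 3: The upper bound in Theorem 1.** Put $l=\lfloor m/2\rfloor$, $\pi_k=\binom mk2^{-m}$, and $D=q^{m/2}e^{(l-m/2)T}$. Then $B_{m,l+r}=\pi_{l+r}De^{rT}$, and (2) becomes
$$\rho(m,m)=\frac1{4^{m+1}}\sup_V\ e^{\mathbb E_{I^c}\log V+\mathbb E_I\log V}\sum_{r=-l}^{m-l}\frac{\pi_{l+r}}{\int De^{rT}V\,d\omega}.\tag{14}$$

By Lemma 2 at $w=0$, we have $q=1/(1+Z^2)$ and $I=\{|Z|\le1\}$. Also $\mathbb E\,\frac12\log(1+Z^2)=\log2$, $J(1)=\log\Lambda$, and $\mathbb E_IT=0$. Hence
$$\mathbb E_I\log D=-m\log(4/\Lambda).\tag{15}$$

We may assume that $\log V$ is integrable. Set $U=DV$ on $I$. Then
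$$e^{\mathbb E_{I^c}\log V}\le\mathbb E_{I^c}V\le2,\qquad e^{\mathbb E_I\log V}=(4/\Lambda)^me^{\mathbb E_I\log U},\qquad\int De^{rT}V\,d\omega\ge\tfrac12\mathbb E_I[Ue^{rT}].$$
Inserting these in (14) and using $\pi_{l+r}\le\pi_l$ gives $\rho(m,m)\le K\pi_l\Lambda^{-m}$.

**Step 4: The lower bound in Theorem 1.** Fix an admissible $U$ and an integer $R$. Take $V$ proportional to
$$\tilde V=\mathbf 1_{I^c}+2^{-m/2}\,\frac UD\,\mathbf 1_I .$$
Since $2q>1$ almost everywhere on $I$, dominated convergence gives $\int\tilde V\,d\omega\to1/2$. On $I^c$ we have $2q<1$ and $e^{|T|}\le4/q$. So, for each fixed $r$, dominated convergence also gives
$$2^{m/2}\int De^{rT}\tilde V\,d\omega\longrightarrow\tfrac12\mathbb E_I[Ue^{rT}].$$
By (15), the entropy factor of $\tilde V$ in (14) is $2^{-m/2}(4/\Lambda)^me^{\mathbb E_I\log U}$. The objective in (14) is homogeneous of degree one in $V$, so normalizing $\tilde V$ multiplies it by $2+o(1)$. Finally, $\pi_{l+r}/\pi_l\to1$. Therefore
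$$\liminf_{m\to\infty}\frac{\rho(m,m)}{\pi_l\Lambda^{-m}}\ge\sum_{|r|\le R}\frac{\exp(\mathbb E_I\log U)}{\mathbb E_I[Ue^{rT}]} .$$
Let $R\to\infty$ and take the supremum over $U$. Stirling's formula gives $\pi_l\sim\sqrt{2/(\pi m)}$. ∎

## Appendix D: The Extrapolation Case

### D.1 Proof of the upper bound in Theorem 2

Fix a nontrivial fiber and put $\ell=n+1$. Let $\overline f(k)$ and $\underline f(k)$ be the maximum and minimum of $f_G^\ell(k)$ over the fiber. Any two members satisfy
$$H^2(f_G^\ell,f_{G'}^\ell)\le\sum_k\frac{(\overline f(k)-\underline f(k))^2}{\overline f(k)}.\tag{16}$$
Fix $k$, and let $\nu$ be the difference of the lifts of priors that attain the two extremes. Fix $r\in(0,1)$ and put $\beta=(1-r^2)/(1+r^2)$, so that $\log(1/r)=\operatorname{artanh}\beta$.

**Step 1: A contour integral.** Let $b(\xi)=B_{\ell,k}(p)$, viewed as a Laurent polynomial through (6), and let
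$$C(w)=\int\frac\xi{\xi-w}\,d\nu(\xi)=\sum_{j>m}\hat\nu(j)w^j .$$
The coefficients of $b$ and of $\nu$ are even in $j$. Hence
$$\overline f(k)-\underline f(k)=\int b\,d\nu=2\operatorname*{avg}_{|w|=r}b(w)C(w).\tag{17}$$

**Step 2: Bounding the transform.** For $|w|=r$, take $P$, $\lambda_w$ and $V_w$ from Lemma 1, and put $Q(\xi)=\xi^{-m-1}P(\xi)^2$. The Laurent polynomial $\xi(Q(\xi)-Q(w))/(\xi-w)$ involves only powers between $-m$ and $m$, so $\nu$ annihilates it. Thus
$$Q(w)C(w)=\int\frac{\xi Q(\xi)}{\xi-w}\,d\nu .$$
Both lifts integrate $|P|^2$ to $\lambda_w$, and $|Q(w)|=r^{-m-1}$. This gives
$$|C(w)|\le\frac{2r^{m+1}\lambda_w}{1-r}.\tag{18}$$

**Step 3: Jensen's inequality on two halves.** Take $Z$ from Lemma 2 and let $A=\{|Z|>1\}$, so that $\sigma_w(A)=1/2$. The measure $V_w\sigma_w$ projects into the fiber. Therefore
$$\int V_w\,d\sigma_w=1,\qquad\int bV_w\,d\sigma_w\le\overline f(k).$$
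By (6), $\xi^\ell b(\xi)$ is outer. With expectations under $\sigma_w$,
$$\begin{aligned}2\log\big(r^\ell|b(w)|\lambda_w\big)&=2\,\mathbb E\log(bV_w)\\&=\mathbb E[\log V_w\mid A]+\mathbb E[\log(bV_w)\mid A^c]+\mathbb E[\log b\mid A]\\&\le\log2+\log\big(2\overline f(k)\big)+\log B_{\ell,k}(p_w)-\ell J(\beta).\end{aligned}$$
The first two terms are bounded by Jensen's inequality, and the third is evaluated by (8). Combining this with (18),
$$|b(w)C(w)|^2\le\frac{16}{(1-r)^2}\,r^{-2(n-m)}e^{-\ell J(\beta)}\,\overline f(k)\,B_{\ell,k}(p_w).$$

**Step 4: Summing over counts.** Apply the Cauchy–Schwarz inequality in (17). The number $p_w$ does not depend on $k$, and $\sum_kB_{\ell,k}(p_w)=1$. Hence (16) is at most
$$\frac{64}{(1-r)^2}\exp\Big(-n\big[J(\beta)-2(1-m/n)\operatorname{artanh}\beta\big]\Big).$$
Choose $\beta=\beta(m/n)$, or let $\beta\to1$ if $n=m$. By (10), the bracket equals $E(m/n)$. Also $1-r\ge\beta/2\ge2m/(5n)$. This proves (5). ∎

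### D.2 Proof of the lower bound in Theorem 2

Theorem 1 covers $n=m$, so assume $n>m$. Put
$$l=\lfloor n/2\rfloor,\qquad L=2l\ge m,\qquad\alpha=m/L,\qquad\beta_0=\beta(\alpha).$$
By Appendix A.3, $LE(\alpha)=(1+o(1))\,nE(m/n)$. Both $LE(\alpha)$ and $L\beta_0^2$ are of order $m^2/n$, which dominates $\log n$ by assumption. Factors polynomial in $n$ are therefore negligible, here and in (5).

For a parameter $u\in(0,1]$, define
$$q_0=\frac1{1+u^2},\qquad W=\min\{1,(q_0/q)^l\}.$$
Let $O$ be the bounded outer function with $|O|=W$ on the circle and $O(0)>0$. Since $W$ is invariant under $\xi\mapsto-\xi$ and under conjugation, $O$ is even and has real coefficients. Expand
$$\Psi(\xi)=(1-2p)\,q^l\,O(\xi)=\sum_{j\le L+1}c_j\xi^{-j}.$$
The $c_j$ are real, and they vanish for even $j$.

**Step 1: Each coefficient gives two mirror-image priors.** We claim that for every $j>m$,
$$\rho(m,n)\ge\frac{u^2}{512(n+1)}\cdot\frac{c_j^2}{q_0^{\,l}}.\tag{19}$$
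We may assume that $j$ is odd. Let $G_\pm$ be the projections of
$$\frac{W\pm\frac12\operatorname{Re}(\xi^jO)}{\int W\,d\sigma_0}\ \sigma_0 .$$
The perturbation is at most $W/2$ in absolute value, and its Fourier coefficients vanish up to order $m$. So $G_+$ and $G_-$ are priors in the same fiber. The reflection $\xi\mapsto-\xi$, which is $p\mapsto1-p$, fixes $W$ and $q$ and reverses the sign of the perturbation.

Put $S=\int q^lW\,d\sigma_0$ and $S'=\int q^{l+1}W\,d\sigma_0$. Since $\sigma_0(q\ge q_0)=\frac2\pi\arctan u\ge u/2$ and $q_0\ge1/2$,
$$q_0^{\,l}\ge S\ge S'\ge\tfrac u4\,q_0^{\,l}.$$
At the count $k=l$, the reflection symmetry and $\int W\,d\sigma_0\le1$ give
$$f^n_{G_\pm}(l)\ge\frac12\binom nl2^{-n}S\ge\frac S{2(n+1)}.$$
The same symmetry gives
$$\delta_{G_\pm}(l)=\frac12\mp\frac{c_j}{4S}\quad(n\text{ even}),\qquad\delta_{G_\pm}(l)=\frac{S'}{2S\pm c_j}\quad(n\text{ odd}).$$
In both cases the two values differ by at least $u|c_j|/(8S)$. Any rule is at least half this distance from one of them. Proposition 1 and $S\le q_0^{\,l}$ now give (19).

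**Step 2: The growth of $\Psi$.** Let $|w|=e^{-y}$ and $\beta=\tanh y$. The function $\xi^Lq^lO$ is outer, with modulus $\min(q,q_0)^l$ on the circle. Hence
$$\log|(q^lO)(w)|=Ly+l\int\log\min(q,q_0)\,d\sigma_w .$$
Lemma 2 with $(\ell,k)=(2,1)$ gives $\mathbb E[\log q\mid|Z|]\le-\log(1+\beta^2Z^2)$. By concavity of the minimum, the last display is at most $LM(y)$, where
$$M(y)=y-\tfrac12\,\mathbb E\log\big(1+\max\{\beta|Z|,u\}^2\big).$$
Equality holds at $w=ie^{-y}$, by the last part of Lemma 2. Including the factor $1-2p$ from (6) and using Cauchy's estimate, we obtain, for every $y>0$,
$$|c_j|\le\cosh y\ e^{LM(y)-jy},\qquad\sum_j|c_j|e^{jy}\ge|\Psi(ie^{-y})|=\sinh y\ e^{LM(y)}.\tag{20}$$

By (9) with $c=u/\beta$,
$$M'(y)=a(\beta):=\frac2\pi\Big(\arctan u+\beta\arctan\frac\beta u\Big).$$
With $x=\beta/u$, we have $a'(\beta)=\frac2\pi(\arctan x+\frac x{1+x^2})$. This increases in $x$ and lies in $[\frac12,1]$ for $\beta\ge u$.

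Fix $\eta\in(0,1/10)$. We consider two cases.

**Step 3: A large coefficient when $\beta_0\le1-3\eta$.** Take $u=\beta_0$, so that $a(\beta_0)=\alpha$. For $i=0,1,2$, put $\beta_i=(1+i\eta)\beta_0\le1-\eta$ and $y_i=\operatorname{artanh}\beta_i$. From the definition of $M$ and (10),
$$2L\big(M(y_0)-\alpha y_0\big)=l\log q_0-LE(\alpha).\tag{21}$$
Since $a'\ge1/2$ and $dy\ge d\beta$,
$$M(y_1)\ge M(y_i)+a(\beta_i)(y_1-y_i)+\tfrac14\eta^2\beta_0^2\qquad(i=0,2).\tag{22}$$

Consider the sum in (20) at $y=y_1$. It is at least $\beta_0e^{LM(y_1)}$. Bound its terms with $j\le m=La(\beta_0)$ by Cauchy's estimate at $y_0$, and its terms with $j\ge La(\beta_2)$ by Cauchy's estimate at $y_2$. Both tails are then bounded by geometric series with ratio at most $e^{-\eta\beta_0}$. By (22), their total is at most
$$C_\eta\,\beta_0^{-1}\exp\big(LM(y_1)-L\eta^2\beta_0^2/4\big),$$
where $C_\eta$ depends only on $\eta$. Since $L\beta_0^2/\log n\to\infty$, this is eventually less than $\frac12\beta_0e^{LM(y_1)}$.

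At most $L$ indices remain. So some $j$ with $m<j<La(\beta_2)$ satisfies
$$|c_j|\ge\frac{\beta_0}{2L}\,e^{L(M(y_1)-a(\beta_2)y_1)}\ge\frac{\beta_0}{2L}\,e^{L(M(y_0)-\alpha y_0-2\eta\beta_0y_1)} .$$
The second inequality uses (22) and $a(\beta_2)\le\alpha+2\eta\beta_0$.

Convexity of $\operatorname{artanh}$ on $[0,1-\eta]$ gives $y_1\le\beta_0\log(2/\eta)$. Using $\beta_0^2\le2E(\alpha)$, (21) and (19), we conclude that
$$\log\rho(m,n)\ge-\big(1+8\eta\log(2/\eta)\big)LE(\alpha)-O(\log n).$$

**Step 4: The top coefficient when $\beta_0>1-3\eta$.** Take $u=1$, so that $q_0=1/2$, and take $j=L+1>m$. By (20),
$$c_{L+1}^2=\lim_{y\to\infty}e^{-2(L+1)y}|\Psi(ie^{-y})|^2=\tfrac14\,q_0^{\,l}\,e^{-LJ(1)}.$$
So (19) gives $\log\rho(m,n)\ge-LE(1)-O(\log n)$. By continuity of $E$, in this case $E(1)/E(\alpha)\to1$ uniformly as $\eta\to0$.

**Step 5: Conclusion.** Let $m\to\infty$ and then $\eta\to0$ in Steps 3 and 4. This gives
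$$\log\rho(m,n)\ge-(1+o(1))\,nE(m/n).$$
Together with (5), it proves the asymptotics for both $\rho$ and $\mathcal H$. ∎
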